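# Zero Duality Gap in Robust Convex Programming: A Least-Squares Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short, self-contained proof of a theorem of Jeyakumar, Li and Wang. For a robustly feasible system of real-valued convex constraints on $\mathbb{R}^n$, the theorem says that the robust counterpart and the optimistic dual have the same value for every real-valued convex objective if and only if the characteristic cone is closed and convex, and that affine objectives suffice to test this. We regard the cone as a set of affine functions and minimize a finite sum of squares over it. The proof uses only compactness and Jensen's inequality for finitely many points. It needs no conjugate calculus and cites no separation, minimax or duality theorem. The same argument gives the known characterization of dual attainment.

**Key words.** Robust convex programming, zero duality gap, characteristic cone, affine minorants, least squares.

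**AMS subject classification.** 90C25, 90C34, 90C46

## 1 Introduction

A convex program with uncertain constraints has the form

$$(UP)\qquad \inf\ f(x)\quad \text{s.t.}\quad g_i(x,v_i)\le 0,\ i=1,\dots,m,$$

where $f$ and the $g_i(\cdot,v_i)$ are real-valued convex functions on $\mathbb{R}^n$, and each $v_i$ is known only to lie in a nonempty set $\mathcal V_i\subseteq\mathbb{R}^q$. Imposing every realization of the constraints gives the *robust counterpart* [2]

$$(RP)\qquad p(f):=\inf\{f(x): g_i(x,v_i)\le 0,\ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\}.$$

Choosing the most favourable realization in the Lagrangian dual gives the *optimistic dual* [1]

$$(OLD)\qquad d(f):=\sup_{\lambda_i\ge0,\ v_i\in\mathcal V_i}\ \inf_{x\in\mathbb{R}^n}\Big\{f(x)+\sum_{i=1}^m\lambda_ig_i(x,v_i)\Big\}.$$

The duality gap is zero when $p(f)=d(f)$.

Equality of these values with attainment in $(OLD)$ was studied by Beck and Ben-Tal [1] and characterized by Jeyakumar and Li [10]; see also [3]. Jeyakumar, Li and Wang [11, Theorem 3.2] then characterized the equality alone. They showed that, when $(RP)$ is feasible, it holds for all convex $f$ exactly when a certain cone $\operatorname{epi}g^\diamond$ is closed and convex. Their proof uses the formula for the conjugate of a supremum to identify the closed convex hull of this cone. It then uses the exact formula for the conjugate of a sum to split off the objective.

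The shortest earlier route known to us comes from the framework of Dinh, Goberna, López and Volle [7, Section 3] (see also [8]). In the present setting it has three steps. The biconjugation theorem, applied to the weighted sums of constraints, identifies $(g^\diamond)^*$. The same theorem, applied to $g^\diamond$, settles the case of affine objectives. Fenchel's duality theorem then passes to convex objectives. Each step rests on a separation theorem.

The purpose of this paper is to replace these steps by one elementary argument. The points of $\operatorname{epi}g^\diamond$ are affine functions, and to prove $d(f)\ge\alpha$ it is enough to find one of them lying below $f-\alpha$. At any single point, a tangent to a weighted constraint does this. A least-squares fit then gives one function that does it at all points. This treats a general convex objective directly. There is no vertical hyperplane to exclude, no closure of a sum to remove and no $\epsilon$ to send to zero. The existence of the tangents follows from the same fitting lemma. Unlike the conjugate route, the argument relies on finite dimension, which is the setting of [11].

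The theorems below are known, and our contribution is their proof. The fitting lemma is a minimax statement of the kind due to Kneser [12], Fan [9] and Moreau [13], and the reduction to finite sets by compactness is customary there. Sums of squared violations were used for matrix games by Brown and von Neumann [4], and least squares for Farkas' lemma by Dax [6]. A related elementary proof of a minimax theorem, following Nikaidô, is given by Calder [5]. We assume none of these results.

Section 2 proves the fitting lemma. Section 3 deduces the characterization of zero duality gap. Section 4 treats dual attainment.

## 2 Preliminaries on Affine Minorants

We first fix notation. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb{R}^n$, and write $s_+:=\max\{s,0\}$. Inequalities between functions are understood at every point of $\mathbb{R}^n$. We denote by $\mathcal A$ the space of affine functions on $\mathbb{R}^n$, and identify it with $\mathbb{R}^n\times\mathbb{R}$ by

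$$(x^*,r)\ \longleftrightarrow\ a(x)=r-\langle x^*,x\rangle. \tag{2.1}$$

The conjugate $h^*(x^*):=\sup_x\{\langle x^*,x\rangle-h(x)\}$ and the epigraph $\operatorname{epi}\psi:=\{(x^*,r):\psi(x^*)\le r\}$ are needed only to state the theorems in their original form.

**Lemma 2.1. (Fitting Lemma)** *Let $\varphi:\mathbb{R}^n\to\mathbb{R}$ be convex. Let $K\subseteq\mathcal A$ be closed and convex, with $\{a(x_0):a\in K\}$ bounded below for some $x_0\in\mathbb{R}^n$. Suppose that for each $x\in\mathbb{R}^n$ some $a\in K$ satisfies $a(x)\le\varphi(x)$. Then some $a\in K$ satisfies $a\le\varphi$.*

*Proof.* For each finite set $X\subseteq\mathbb{R}^n$ containing the $2n$ points $x_0\pm e_j$, define

$$E_X(a):=\sum_{x\in X}\big(a(x)-\varphi(x)\big)_+^2,\qquad a\in K.$$

A bound on $E_X(a)$ bounds the values $a(x_0\pm e_j)$ from above. It also bounds them from below, because $a(x_0+e_j)+a(x_0-e_j)=2a(x_0)$. These values determine $a$ linearly, so the sublevel sets of $E_X$ in $K$ are compact.

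Let $a$ minimize $E_X$ over $K$, and put $w_x:=(a(x)-\varphi(x))_+$. For each $b\in K$, the derivative of $t\mapsto E_X(a+t(b-a))$ at $t=0$ is nonnegative, that is, $\sum_{x\in X}w_x(b-a)(x)\ge0$. Suppose that $W:=\sum_{x\in X}w_x>0$, and let $\bar x:=W^{-1}\sum_{x\in X}w_x\,x$. Since $b-\varphi$ is concave,

$$W\,(b-\varphi)(\bar x)\ \ge\ \sum_{x\in X}w_x(b-\varphi)(x)\ \ge\ \sum_{x\in X}w_x(a-\varphi)(x)\ =\ \sum_{x\in X}w_x^2\ >\ 0$$

for every $b\in K$. This contradicts the hypothesis at $\bar x$. So $E_X(a)=0$.

Thus the compact sets $Z_X:=\{a\in K:E_X(a)=0\}$ are nonempty. As $Z_X\cap Z_Y=Z_{X\cup Y}$, they have a common element, and this element lies below $\varphi$ everywhere. □

The familiar existence of tangents [14, Theorem 23.4] is a special case.

**Corollary 2.1.** *Let $h:\mathbb{R}^n\to\mathbb{R}$ be convex and let $z\in\mathbb{R}^n$. Then there is $\ell\in\mathcal A$ with $\ell\le h$ and $\ell(z)=h(z)$.*

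*Proof.* For each $x$, some affine function agrees with $h$ at both $z$ and $x$. So Lemma 2.1 applies with $\varphi=h$, $x_0=z$ and $K=\{a\in\mathcal A:a(z)=h(z)\}$. □

## 3 Characterizing Zero Duality Gap

In this section, we prove the main theorem. Denote the feasible set of $(RP)$ by $F$, and let

$$H:=\Big\{\sum_{i=1}^m\lambda_ig_i(\cdot,v_i):\ \lambda_i\ge0,\ v_i\in\mathcal V_i\Big\}.$$

Then $p(f)=\inf_Ff$ and $d(f)=\sup_{h\in H}\inf_{\mathbb{R}^n}(f+h)$. Every $h\in H$ is nonpositive on $F$, which gives weak duality: $d(f)\le p(f)$.

**Definition 3.1.** *([11]) The characteristic function is $g^\diamond:=\inf_{h\in H}h^*$, and the characteristic cone is $\operatorname{epi}g^\diamond$.*

For $a$ as in (2.1), we have $\inf(a+h)=r-h^*(x^*)$, and so $d(a)=r-g^\diamond(x^*)$. Under the identification (2.1), the characteristic cone is therefore

$$C:=\{a\in\mathcal A:\ d(a)\ge0\}. \tag{3.1}$$

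**Theorem 3.1. (Zero Duality Gap)** *([11, Theorem 3.2]) For $i=1,\dots,m$, let $\mathcal V_i\subseteq\mathbb{R}^q$ be nonempty and let $g_i(\cdot,v_i):\mathbb{R}^n\to\mathbb{R}$ be convex for each $v_i\in\mathcal V_i$. Suppose that $F\ne\emptyset$. Then the following statements are equivalent.*

(i) *$\operatorname{epi}g^\diamond$ is closed and convex.*

(ii) *$p(f)=d(f)$ for each convex function $f:\mathbb{R}^n\to\mathbb{R}$.*

(iii) *$p(f)=d(f)$ for each affine function $f:\mathbb{R}^n\to\mathbb{R}$.*

*Proof.* [(i) ⇒ (ii)] By weak duality, it suffices to show that $d(f)\ge\alpha$ for each real $\alpha\le p(f)$.

Fix $x\in\mathbb{R}^n$, and choose $h\in H$ with $f(x)+h(x)\ge\alpha$. If $x\in F$, take $h=0$; otherwise take a large multiple of a constraint violated at $x$. Let $\ell$ be a tangent to $h$ at $x$, given by Corollary 2.1. Then $a:=-\ell$ satisfies

$$a+h\ge0\quad\text{and}\quad a(x)=-h(x)\le f(x)-\alpha. \tag{3.2}$$

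The first inequality shows that $a\in C$.

By weak duality, every member of $C$ is nonnegative at any $x_0\in F$. So Lemma 2.1 applies with $K=C$ and $\varphi=f-\alpha$, and gives $\bar a\in C$ with $\bar a\le f-\alpha$. Hence $d(f)-\alpha\ge d(\bar a)\ge0$.

[(ii) ⇒ (iii)] Affine functions are convex.

[(iii) ⇒ (i)] By (3.1) and (iii), $C=\bigcap_{x\in F}\{a\in\mathcal A:a(x)\ge0\}$. This is an intersection of closed half-spaces. □

Real-valued convex functions on $\mathbb{R}^n$ are continuous, so (ii) is the statement made in [11]. The joint continuity of the $g_i$ assumed there is not needed.

We next recover [11, Corollary 3.1], in which convexity of the cone is automatic.

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose that each $\mathcal V_i$ is convex and that each $g_i(x,\cdot)$ is concave on $\mathcal V_i$. Then* (ii) *and* (iii) *are each equivalent to the closedness of $\operatorname{epi}g^\diamond$.*

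*Proof.* We show that $C$ is convex. Let $a,a'\in C$, $t\in[0,1]$ and $\epsilon>0$. Choose $h,h'\in H$, with parameters $(\lambda,v)$ and $(\lambda',v')$, such that $a+h\ge-\epsilon$ and $a'+h'\ge-\epsilon$. Put

$$\lambda_i'':=t\lambda_i+(1-t)\lambda_i',\qquad v_i'':=\frac{t\lambda_iv_i+(1-t)\lambda_i'v_i'}{\lambda_i''},$$

with $v_i'':=v_i$ when $\lambda_i''=0$. By concavity, the corresponding $h''\in H$ satisfies $h''\ge th+(1-t)h'$. So $d(ta+(1-t)a')\ge-\epsilon$, and $\epsilon$ was arbitrary. □

The step leading to (3.2) does not use (i). The following example shows that both parts of (i) are needed for the fitting step.

**Example 3.1.** Let $n=2$ and $m=1$.

(a) Take $g_1(x,v)=\langle v,x\rangle$ and $\mathcal V_1=\{\pm e_1,\pm e_2\}$, so that $F=\{0\}$. Then $g^\diamond$ is $0$ on the two coordinate axes and $+\infty$ elsewhere. Its epigraph is closed but not convex. For $f(x)=x_1+x_2$, we have $p(f)=0$ and $d(f)=-\infty$.

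(b) Take $g_1(x,v)=\|x\|_2-x_1$, so that $F=\mathbb{R}_+e_1$. Then $g^\diamond$ is $0$ on $\{x^*:x_1^*<0\}\cup\{0\}$ and $+\infty$ elsewhere. Its epigraph is convex but not closed. For $f(x)=x_2$, we again have $p(f)=0$ and $d(f)=-\infty$.

## 4 Robust Convex Programs with Dual Attainment

In this section, we apply the same argument to the cone used by Jeyakumar and Li [10]. Under (2.1), it is

$$C_0:=\bigcup_{h\in H}\operatorname{epi}h^*=\{a\in\mathcal A:\ a+h\ge0\text{ for some }h\in H\}\subseteq C.$$

**Theorem 4.1. (Strong Duality)** *(cf. [10]) Under the assumptions of Theorem 3.1, the following statements are equivalent.*

(i) *$C_0$ is closed and convex.*

(ii) *For each convex $f:\mathbb{R}^n\to\mathbb{R}$, there is $h\in H$ with $\inf(f+h)=p(f)$.*

(iii) *For each affine $f:\mathbb{R}^n\to\mathbb{R}$, there is $h\in H$ with $\inf(f+h)=p(f)$.*

*Proof.* [(i) ⇒ (ii)] If $p(f)=-\infty$, any $h$ will do. Otherwise let $\alpha:=p(f)$. The functions $a$ in (3.2) belong to $C_0$, so Lemma 2.1 with $K=C_0$ gives $\bar a\in C_0$ with $\bar a\le f-\alpha$. Choose $h\in H$ with $\bar a+h\ge0$. Then $f+h\ge\alpha$, and weak duality gives $\inf(f+h)=\alpha$.

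[(ii) ⇒ (iii)] This is immediate.

[(iii) ⇒ (i)] By (iii) and weak duality, $C_0=\{a\in\mathcal A:p(a)\ge0\}$, which is an intersection of closed half-spaces. □
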